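# Random Projections as Random Subspaces: An Exact Feature-Subset Form of the Projected Discriminant Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher linear discriminant can be learned from few observations by averaging over Gaussian random projections of the data, or by averaging over random subsets of the features. We ask whether the first method is an instance of the second, and prove that it is. For every training set, the converged random projection ensemble is exactly a positively weighted sum of discriminants trained on feature subsets. The subsets follow volume sampling with a random size, whose law is explicit and depends only on the sample eigenvalues and the projection dimension $k$. The size has mean $k$ and variance at most $2k$. Subsets much larger than $k$ contribute an exponentially small part of the precision matrix, whatever the dimension and the conditioning. Ridge regularization has a classical expansion over feature subsets, but ours cannot be obtained by mixing ridges: for every $k\geqslant2$ the ensemble can disagree with all ridge discriminants at once. As applications, we express the entries of the ensemble precision matrix through partial correlations, and we turn the approximate correspondence between Gaussian sketching and determinantal sampling into an identity.

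**Keywords:** Random Projections, Random Subspaces, Linear Discriminant Analysis, Volume Sampling, Regularization

## 1. Introduction

Fisher's linear discriminant (FLD) needs an invertible covariance estimate, and a small sample in high dimension does not supply one. Durrant and Kabán [5] study a simple remedy: train FLD on many Gaussian random projections of the data and average the outputs. The converged ensemble is a single discriminant in the data space. Its precision matrix is the real version of an estimator of Marzetta, Tucci and Simon [14], who gave exact formulas for complex projections. The number of members needed to approach this limit is studied in [9].

Among the competitors tested in [5] is Ho's random subspace method [7], in which each member sees a subset of the original features. With 1000 members, the two ensembles were statistically indistinguishable on four of six datasets. They are nevertheless treated in [5] as different constructions, and with reason, since a Gaussian member mixes all the features and gives no special role to the coordinate axes. Here we ask whether this difference survives averaging. *Is the random projection ensemble itself a random subspace ensemble, for a suitable way of drawing the subsets?*

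The links we know of are approximate and pass through ridge regularization. The random projection ensemble is asymptotically a ridge discriminant [17]. Related limits hold for sketched inverses [13] and for least squares on random feature subsets [12]. Ridge, in turn, is exactly a weighted average of the fits on all feature subsets. This goes back to Leamer and Chamberlain [11], and appears in [16] as an identity for determinantal sampling. Dereziński, Liang and Mahoney [2] proposed determinantal sampling as a surrogate for a Gaussian design (see [3] for a survey). The closest result to ours is the non-asymptotic justification of that proposal in [1]. There the two expected residual projections agree to relative error $O(r^{-1/2})$, where $r$ is the stable rank and $r/k$ is a fixed constant larger than one.

We show that there is a subset law for which the agreement is exact, with no condition on the non-zero eigenvalues. Given its size, the subset is drawn by volume sampling [4], and the size is concentrated around $k$. We also show that for $k\geqslant2$ no mixture of ridges is exact in general, so the proof has to take another route. It starts from a twofold integral, of the kind used for real correlated Wishart matrices in [18]. It then identifies the weight of each subset size in terms of a sum of Bernoulli variables. Positivity comes down to the sign of a third difference.

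Section 2 fixes notation, Section 3 states the results and Section 4 proves them. We then give some consequences and three examples, and close with open questions.

## 2. Preliminaries

Let $\hat\mu_0,\hat\mu_1$ and $\hat\Sigma$ be the maximum likelihood class means and pooled covariance of $N$ labelled points in $\mathbb R^d$. Every classifier we consider has the form

$$\hat h(x_q)=\mathbf 1\left\{(\hat\mu_1-\hat\mu_0)^TF\left(x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\right)>0\right\}$$

for some precision matrix $F$. The training set is fixed, so we replace $\hat\Sigma$ by an arbitrary positive semi-definite matrix $A$, with rank $\rho$ and eigenvalues $\lambda_1,\dots,\lambda_d$.

Let $R$ be a $k\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries. The converged random projection ensemble uses

$$F_k(A):=\mathrm E\left[R^T(RAR^T)^{-1}R\right].\tag{2.1}$$

We call $k$ *admissible* if $1\leqslant k\leqslant\rho-2$, or if $\rho=d$ and $1\leqslant k\leqslant d-1$. The expectation is then finite. In the first case this is shown in [5], and in the second the integrand is at most $A^{-1}$. Note that $\mathrm{Tr}(AF_k(A))=k$.

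For $J\subseteq\{1,\dots,d\}$, let $P_J$ be the $|J|\times d$ matrix that selects the features in $J$, and put $A_J=P_JAP_J^T$. The discriminant trained on these features uses $P_J^TA_J^{-1}P_J$. Weighting it by $\det A_J$ replaces the inverse by the adjugate $\mathrm{adj}(A_J)$. The empty set has determinant 1 and contributes the zero matrix.

Let $e_j=\sum_{|J|=j}\det A_J$ be the $j$-th elementary symmetric polynomial of the eigenvalues, and let $e_j^{(i)}$ be the same polynomial with $\lambda_i$ omitted. Define

$$p(z):=\det(I+zA)=\sum_{j=0}^de_jz^j,\qquad D_j:=\sum_{|J|=j}P_J^T\,\mathrm{adj}(A_J)\,P_J .$$

The matrix $D_j$ is the gradient of the orthogonally invariant function $e_j(A)$. It therefore has the eigenvectors of $A$, with eigenvalues $e^{(i)}_{j-1}$ (see also [19]). In particular $D_j\succcurlyeq0$ and $\mathrm{Tr}(AD_j)=je_j$. If $\rho<d$ then $D_{\rho+1}=e_\rho\Pi_0$, where $\Pi_0$ is the orthogonal projector onto the null space of $A$, and $D_j=0$ for $j>\rho+1$. Comparing eigenvalues gives the ridge expansion of [11, 16]:

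$$(I+tA)^{-1}=\frac1{p(t)}\sum_{j=1}^dt^{j-1}D_j .\tag{2.2}$$

If the $\lambda_i$ are positive and distinct, the polynomials $p(z)/(1+z\lambda_i)$ are linearly independent, as one sees by evaluating them at the points $-1/\lambda_i$. The matrix $(e^{(i)}_{j-1})_{i,j}$ is then invertible, so $D_1,\dots,D_d$ are linearly independent.

Finally, $A$ is in *general position* if $\det A_J>0$ whenever $|J|\leqslant\rho$. This holds almost surely for $\hat\Sigma$ when the classes have densities.

## 3. Theory

We have three results. The first identifies the two kinds of ensemble, the second controls the size of the subsets, and the third separates the ensemble from ridge regularization.

**Theorem 3.1 (Random projections as random subspaces).** *Let $k$ be admissible for $A$. There are numbers $u_j>0$ for $0\leqslant j\leqslant\min\{\rho+1,d\}$, depending only on $k$ and the non-zero eigenvalues of $A$, such that, with $u_j:=0$ for larger $j$,*

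$$F_k(A)=\sum_Ju_{|J|}\,P_J^T\,\mathrm{adj}(A_J)\,P_J\qquad\text{and}\qquad\sum_Ju_{|J|}\det A_J=1.\tag{3.1}$$

*Hence, if $A$ is in general position and $\mathcal J$ is a random subset with $\Pr\{\mathcal J=J\}=u_{|J|}\det A_J$, then*

$$\mathrm E\left[R^T(RAR^T)^{-1}R\right]=\mathrm E\left[P_{\mathcal J}^T(P_{\mathcal J}AP_{\mathcal J}^T)^{-1}P_{\mathcal J}\right]+u_{\rho+1}e_\rho\Pi_0,\tag{3.2}$$

*where the last term is absent if $A$ is invertible.*

To draw $\mathcal J$, choose a size $j$ with probability $u_je_j$, and then choose a subset of that size with probability proportional to $\det A_J$. The weights $u_j$ are given explicitly in Section 4.1. For distinct positive eigenvalues, linear algebra shows that (3.1) has exactly one real solution. The content of the theorem is that this solution is positive.

The last term of (3.2) collects the subsets of size $\rho+1$. On such a subset, $\mathrm{adj}(A_J)$ picks out the one direction with zero within-class variance, which is the direction Fisher's criterion favours. So these terms are also feature-subset discriminants, although they cannot be written with an inverse.

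**Theorem 3.2 (Size of the subsets).** *Let $k$ be admissible for $A$, and let $\Pr\{\mathcal J=J\}=u_{|J|}\det A_J$. Then*

$$\mathrm E|\mathcal J|=k,\qquad\mathrm{Var}\,|\mathcal J|\leqslant2k\left(1-\frac k\rho\right).$$

*Moreover, for every integer $L\geqslant k+2$,*

$$\left(1-\exp\left(-\frac{(L-k-2)^2}{6L}\right)\right)F_k(A)\;\preccurlyeq\sum_{|J|\leqslant L}u_{|J|}\,P_J^T\,\mathrm{adj}(A_J)\,P_J\;\preccurlyeq\;F_k(A).\tag{3.3}$$

Thus subsets of at most $k+O\big(\sqrt{k\log(1/\epsilon)}+\log(1/\epsilon)\big)$ features reproduce the precision matrix to relative error $\epsilon\leqslant1/2$ in every direction, including the null space. Neither $d$ nor the eigenvalues enter this bound.

Taking $L=\rho$ controls the last term of (3.2). For the choice $k=\rho/2$ recommended in [5], it is at most $\exp(-(\rho-4)^2/(24\rho))\,F_k(A)$. For the largest dataset in [5], where $\rho=798$, this factor is below $10^{-14}$.

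**Theorem 3.3 (The ensemble is not a mixture of ridges).** *For $k=1$, when admissible,*

$$F_1(A)=\frac12\int_0^\infty(I+tA)^{-1}\,p(t)^{-1/2}\,dt.\tag{3.4}$$

*For every $k\geqslant2$ there are $d>k$, a positive definite $A$, and vectors $\delta,v\in\mathbb R^d$ such that*

$$\delta^T(A+\gamma I)^{-1}v>0\ \text{ for all }\gamma\geqslant0,\qquad\text{but}\qquad\delta^TF_k(A)\,v<0.$$

Here $\delta$ plays the role of the difference of the class means, and $v$ that of a centred query point. Every ridge discriminant assigns the query to one class, and the ensemble assigns it to the other. By Theorem 3.1, the ensemble can never contradict all the feature-subset discriminants in this way.

## 4. Proofs

Since $RO$ has the law of $R$ for orthogonal $O$, we have $F_k(OAO^T)=OF_k(A)O^T$. The matrices $D_j$ transform in the same way, so we may take $A=\mathrm{diag}(\lambda)$ throughout. Changing the signs of columns of $R$ shows that $F_k(A)$ is then diagonal. Writing $r_1,\dots,r_d$ for the columns of $R$, its entries are

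$$f_i=\mathrm E\left[r_i^TW^{-1}r_i\right]=\mathrm E\left[\frac{\partial_{\lambda_i}\det W}{\det W}\right],\qquad W:=\sum_a\lambda_ar_ar_a^T.$$

### 4.1. Proof of Theorem 3.1

We must find positive $u_j$ such that

$$f_i=\sum_{j\geqslant1}u_je^{(i)}_{j-1}\ \text{ for all }i,\qquad\sum_{j\geqslant0}u_je_j=1.\tag{4.1}$$

Consider first $k=1$. Substituting $1/W=\frac12\int_0^\infty e^{-tW/2}dt$ and taking the Gaussian expectation gives (3.4). By (2.2), the first part of (4.1) holds with

$$u_j=\frac12\int_0^\infty t^{j-1}p(t)^{-3/2}\,dt\qquad(j\geqslant1).\tag{4.2}$$

These are finite in the stated range because the $f_i$ are. Since $\sum_jju_je_j=\mathrm{Tr}(AF_1)=1$, the second part holds with $u_0=\sum_{j\geqslant2}(j-1)u_je_j>0$.

From now on $k\geqslant2$. For $0<s<t$, put

$$x_a=\frac1{1+t\lambda_a},\qquad y_a=\frac1{1+s\lambda_a},\qquad d\nu=\frac{(t-s)(st)^{(k-3)/2}}{4\sqrt{p(s)p(t)}}\,ds\,dt.$$

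Holding $x$ and $y$ fixed, define a polynomial in $b=(b_1,\dots,b_d)$ by

$$g(b)=\sum_{|S|=k}\Big(\prod_{a\in S}b_a\Big)\sum_{a,c\in S,\ a\ne c}x_ay_c .$$

Its terms are a two-factor analogue of the weights in Sampford's sampling design [20].

**Lemma 4.1 (Twofold integral).** *We have $\int g(\lambda)\,d\nu=1$ and $\int\partial_ig(\lambda)\,d\nu=f_i$.*

*Proof.* Let $R_S$ consist of the columns of $R$ indexed by $S$. By Cauchy–Binet, $\det W=\sum_{|S|=k}\det(R_S)^2\prod_{a\in S}\lambda_a$. So it suffices to show that

$$\mathrm E\left[\det(R_S)^2/\det W\right]=\int\sum_{a,c\in S,\ a\neq c}x_ay_c\,d\nu .$$

Write

$$\frac1{\det W}=(2\pi)^{-k}\int_{\mathbb R^{k\times2}}\exp\left(-\tfrac12\mathrm{Tr}(\Xi^TW\Xi)\right)d\Xi,$$

and exchange the integrals by Tonelli's theorem. The law of $R$ is invariant under rotations on the left, so inside the expectation we may take $\Xi\Xi^T=\mathrm{diag}(t,s,0,\dots,0)$. By the eigenvalue density of a $2\times2$ Wishart matrix [15, Section 3.2], the image of $(2\pi)^{-k}d\Xi$ under $\Xi\mapsto(s,t)$ is

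$$\frac{(t-s)(st)^{(k-3)/2}}{4\,(k-2)!}\,ds\,dt .$$

The exponential factor changes the variances in the first two rows of $R$ to $x_a$ and $y_a$, and multiplies the total mass by $(p(s)p(t))^{-1/2}$. For a matrix with independent centred entries, the expected squared determinant is the permanent of the matrix of variances. Here that permanent is $(k-2)!\sum_{a\ne c}x_ay_c$, which proves the claim. □

We will establish (4.1) separately for each pair $(s,t)$. For $\tau\in[0,1]$, let $B_\tau$ be a sum of $d$ independent Bernoulli variables with success probabilities $(1-\tau)(1-y_a)+\tau(1-x_a)$. Superscripts on $B_\tau$ indicate omitted summands. Define

$$h_+(r)=\tfrac12(k-r)(k-r-1)\,\mathbf 1\{r\leqslant k\},\qquad h_-(r)=-\tfrac12(k-r)(k-r-1)\,\mathbf 1\{r\geqslant k\},$$

$$\eta_\pm(\tau)=\mathrm E\,h_\pm(B_\tau),\qquad\alpha_\pm=2\eta_\pm(1)-\eta_\pm'(1),\qquad\beta_\pm=2\eta_\pm(0)+\eta_\pm'(0),$$

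and

$$w_j=\frac{t^{\,j-k+1}\alpha_\pm-s^{\,j-k+1}\beta_\pm}{t-s},\tag{4.3}$$

with the sign $+$ for $j\geqslant k-1$ and the sign $-$ for $j\leqslant k-2$.

Let $\Delta h(r)=h(r+1)-h(r)$. Then

$$\Delta h_+(r)=-(k-1-r)_+,\qquad\Delta h_-(r)=-(r-k+1)_+,\qquad\Delta^3h_\pm(r)=-\mathbf 1\{r=k-2\}.\tag{4.4}$$

The expectation $\eta_\pm$ is affine in each success probability. The $a$-th probability grows with $\tau$ at rate $\epsilon_a:=y_a-x_a=(t-s)\lambda_ax_ay_a\geqslant0$. Hence

$$\eta_\pm^{(n)}(\tau)=\sum_{a_1,\dots,a_n\text{ distinct}}\epsilon_{a_1}\cdots\epsilon_{a_n}\,\mathrm E\,\Delta^nh_\pm\big(B_\tau^{(a_1,\dots,a_n)}\big).\tag{4.5}$$

**Lemma 4.2 (Expansion over subset sizes).** *We have $g(\lambda)=\sum_{j=0}^dw_je_j$ and $\partial_ig(\lambda)=\sum_{j=1}^dw_je^{(i)}_{j-1}$.*

*Proof.* Both sides are continuous in $\lambda$, so we may assume that the $\lambda_a$ are positive and distinct.

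*Generating functions.* Put $\zeta_a=1/(1+z\lambda_a)$ and

$$X=\sum_a\lambda_ax_a\zeta_a,\qquad Y=\sum_a\lambda_ay_a\zeta_a,\qquad Z=\sum_{a\neq c}(\lambda_ax_a\zeta_a)(\lambda_cy_c\zeta_c).$$

Now $g(b)$ is the coefficient of $z^{k-2}$ in $\sum_{a\ne c}b_ax_ab_cy_c\prod_{l\neq a,c}(1+zb_l)$. At $b=\lambda$, this polynomial and its derivative in $b_i$ are, respectively,

$$p(z)Z\qquad\text{and}\qquad p(z)\left[z\zeta_iZ+x_i\zeta_i^2Y+y_i\zeta_i^2X-2\lambda_ix_iy_i\zeta_i^3\right].\tag{4.6}$$

*Solving the linear system.* Let $\psi_j(\xi)=\xi^j/p(\xi)$. Using square brackets after a function for its divided differences, set

$$\Omega_j(z)=p(z)\Big\{Z\,\psi_j(z)+Y\,\psi_{j+1}[t,z,z]+X\,\psi_{j+1}[s,z,z]+2\,\psi_{j+2}[s,t,z,z,z]\Big\}.$$

We have

$$\sum_{j=0}^de_j\psi_{j+l}(\xi)=\xi^l,\qquad\sum_{j=1}^de^{(i)}_{j-1}\psi_{j+l}(\xi)=\frac{\xi^{l+1}}{1+\xi\lambda_i}.$$

For $l\leqslant n$, the divided difference of $\xi^l/(1+\xi\lambda_i)$ at nodes $\xi_0,\dots,\xi_n$ is $(-\lambda_i)^{n-l}/\prod_r(1+\xi_r\lambda_i)$. For $l<n$, that of $\xi^l$ is zero. It follows that $\sum_{j\geqslant0}e_j\Omega_j$ and $\sum_{j\geqslant1}e^{(i)}_{j-1}\Omega_j$ are the two expressions in (4.6).

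This is an invertible linear system for $\Omega_0,\dots,\Omega_d$, with constant coefficients and polynomial right-hand sides. So each $\Omega_j$ is a polynomial, and it remains to show that $[z^{k-2}]\Omega_j=w_j$.

*Extracting the coefficient.* Separate the contributions of the nodes $s,t$ from that of the node $z$. This gives $\Omega_j=U_j+V_j$, where

$$U_j=\psi_{j+1}(t)\left\{\frac{p(z)Y}{(t-z)^2}+\frac{2t\,p(z)}{(t-s)(t-z)^3}\right\}+\psi_{j+1}(s)\left\{\frac{p(z)X}{(s-z)^2}-\frac{2s\,p(z)}{(t-s)(s-z)^3}\right\},$$

$$V_j=p(z)\left\{Z\psi_j(z)+Y\left(\frac{\psi_{j+1}(z)}{z-t}\right)'+X\left(\frac{\psi_{j+1}(z)}{z-s}\right)'+\left(\frac{\psi_{j+2}(z)}{(z-s)(z-t)}\right)''\right\}.$$

At zero, $V_j=O(z^j)$. At infinity, $X,Y=O(z^{-1})$ and $Z=O(z^{-2})$, so $V_j=O(z^{j-2})$.

A coefficient of the polynomial $\Omega_j$ can be read from its expansion at either point. We expand at zero when $j\geqslant k-1$, and at infinity when $j\leqslant k-2$. In both cases $V_j$ contributes nothing to the coefficient of $z^{k-2}$. The binomial series gives, with the sign $+$ at zero and $-$ at infinity,

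$$[z^{k-2}]\frac{z^r}{(t-z)^3}=h_\pm(r)\,t^{r-k-1},\qquad[z^{k-2}]\frac{z^r}{(t-z)^2}=-\Delta h_\pm(r)\,t^{r-k}.$$

We also have $p(z)Y=\sum_a\lambda_ay_a\sum_re_r^{(a)}z^r$, and

$$\frac{e_rt^r}{p(t)}=\Pr\{B_1=r\},\qquad\frac{e^{(a)}_rt^r}{p(t)}=x_a\Pr\{B_1^{(a)}=r\}.$$

By (4.5), the first half of $U_j$ therefore contributes

$$t^{\,j-k+1}\left\{-\sum_a\lambda_ax_ay_a\,\mathrm E\,\Delta h_\pm(B_1^{(a)})+\frac{2\eta_\pm(1)}{t-s}\right\}=\frac{t^{\,j-k+1}\alpha_\pm}{t-s}.$$

The same calculation with $s$ and $B_0$ shows that the second half contributes $-s^{\,j-k+1}\beta_\pm/(t-s)$. The sum is (4.3). □

**Lemma 4.3 (Positivity).** *If $\rho\geqslant k+1$, then $w_j>0$ for every $j$.*

*Proof.* By (4.4) and (4.5), $\eta_\pm'\leqslant0$ and

$$\eta_\pm'''(\tau)=-\sum_{a,b,c\text{ distinct}}\epsilon_a\epsilon_b\epsilon_c\Pr\{B_\tau^{(a,b,c)}=k-2\}<0.$$

The inequality is strict because $\rho-3\geqslant k-2$. Integrating by parts twice,

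$$\alpha_\pm-\beta_\pm=-\int_0^1\tau(1-\tau)\,\eta_\pm'''(\tau)\,d\tau>0 .$$

Since $\eta_+\geqslant0\geqslant\eta_-$ and $\eta'_\pm\leqslant0$, we also have $\alpha_+\geqslant0\geqslant\beta_-$. Put $n=j-k+1$. Then

$$(t-s)w_j=\begin{cases}s^n(\alpha_+-\beta_+)+(t^n-s^n)\,\alpha_+,&n\geqslant0,\\[2pt] t^n(\alpha_--\beta_-)+(t^n-s^n)\,\beta_-,&n<0.\end{cases}$$

In each line the first term is positive and the second is non-negative. □

An admissible $k$ satisfies $\rho\geqslant k+1$. For $j\leqslant\min\{\rho+1,d\}$, define

$$u_j=\int w_j\,d\nu>0.\tag{4.7}$$

Lemmas 4.1 and 4.2 and Tonelli's theorem give (4.1), since terms with $j>\rho+1$ vanish. The second part of (4.1) shows that $u_j$ is finite for $j\leqslant\rho$. When $\rho<d$, the first part at a zero eigenvalue shows that $u_{\rho+1}$ is finite. Zero eigenvalues affect neither $\nu$ nor $B_\tau$, so they do not affect $u_j$. This proves (3.1), and (3.2) follows from $D_{\rho+1}=e_\rho\Pi_0$. □

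### 4.2. Proof of Theorem 3.2

The mean is immediate: $\mathrm E|\mathcal J|=\sum_jju_je_j=\mathrm{Tr}(AF_k)=k$. For the other claims we assume that the $\lambda_a$ are positive and distinct, and remove this assumption at the end. Let

$$Q=A^{1/2}R^T(RAR^T)^{-1}RA^{1/2},$$

which is a random orthogonal projector of rank $k$.

#### 4.2.1. Inclusion probabilities

Let $H$ be a symmetric matrix of indeterminates. A *cycle monomial* on a non-empty set $S$ is a product $H_\sigma=\prod_{a\in S}H_{a\sigma(a)}$, where $\sigma$ is a cyclic permutation of $S$. For $|S|=1$ and $|S|=2$ these are $H_{aa}$ and $H_{ab}^2$. We write $[H_\sigma]$ for the coefficient of $H_\sigma$.

**Lemma 4.4 (Inclusion probabilities).** *If $H_\sigma$ is a cycle monomial on $S$ and $|S|=m$, then*

$$\mathrm E\,[H_\sigma]\,\mathrm{Tr}\big((QH)^m\big)=\Pr\{S\subseteq\mathcal J\}\cdot[H_\sigma]\,\mathrm{Tr}(H^m).$$

*Proof.* Let $G(B)=\mathrm E\log\det(RBR^T)$, whose gradient is $F_k(B)$. Put $B=A^{1/2}(I+H)A^{1/2}$. For $\|H\|<1$,

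$$G(B)-G(A)=\mathrm E\log\det(I+QH)=\sum_{m\geqslant1}\frac{(-1)^{m-1}}m\,\mathrm E\,\mathrm{Tr}\big((QH)^m\big).$$

The function $G$ is orthogonally invariant and the eigenvalues of $A$ are distinct. So near $A$, $G$ is an analytic function of $e_1(B),\dots,e_d(B)$. By Theorem 3.1 and the independence of the $D_j$, its first partial derivatives at $A$ in these variables are $u_1,\dots,u_d$.

Now $e_j(B)=\sum_{|J|=j}\det A_J\det(I+H)_J$. Every non-constant monomial in this sum is divisible by a cycle monomial, and no cycle monomial properly divides another. Hence only the linear terms in the $e_j(B)-e_j(A)$ contribute to $[H_\sigma]G(B)$, and

$$[H_\sigma]G(B)=\sum_{J\supseteq S}u_{|J|}\det A_J\cdot[H_\sigma]\det(I+H)=\Pr\{S\subseteq\mathcal J\}\,[H_\sigma]\det(I+H).$$

For the same reason,

$$[H_\sigma]\det(I+H)=[H_\sigma]\log\det(I+H)=\frac{(-1)^{m-1}}m[H_\sigma]\mathrm{Tr}(H^m).$$

Comparing with the series for $G$ proves the lemma. □

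The cases $m=1,2$ read $\Pr\{a\in\mathcal J\}=\mathrm EQ_{aa}$ and $\Pr\{a,b\in\mathcal J\}=\mathrm E[Q_{aa}Q_{bb}+Q_{ab}^2]$ for $a\ne b$. Since $\mathrm{Tr}\,Q=\mathrm{Tr}\,Q^2=k$, summing and applying Cauchy–Schwarz gives

$$\mathrm{Var}\,|\mathcal J|=2k-2\sum_a\mathrm EQ_{aa}^2\leqslant2k-\frac{2k^2}d.\tag{4.8}$$

#### 4.2.2. Higher moments

We use the Fischer inner product on polynomials in $H$. It is defined by $\langle\phi,\phi'\rangle=\phi(\partial)\phi'|_{H=0}$, where $\partial_{ab}H_{ce}=\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}$. Distinct monomials are orthogonal, and the substitution $H\mapsto B^THB$ has adjoint $H\mapsto BHB^T$.

Let $C_\kappa$ be the zonal polynomials, indexed by the partitions $\kappa$ of $m$ with at most $d$ parts and normalized by $C_\kappa(I)=1$. We need three standard facts ([6, Chapter XI], [15, Chapter 7]), in which $O$ is a Haar orthogonal matrix.

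- (Z1) The $C_\kappa$ form an orthogonal basis of the orthogonally invariant homogeneous polynomials of degree $m$.
- (Z2) $\mathrm E\,C_\kappa(B^TO^THOB)=C_\kappa(BB^T)\,C_\kappa(H)$ for every square matrix $B$.
- (Z3) $C_\kappa(H)$ is the expectation of a product of non-negative integer powers of the leading principal minors of $O^THO$.

**Lemma 4.5 (Moment bound).** *For every $i$ and every $m\geqslant1$, with the empty product read as 1,*

$$\sum_{S\ni i,\ |S|=m}\Pr\{S\subseteq\mathcal J\}\leqslant\lambda_if_i\,\frac{(k+2)(k+4)\cdots(k+2m-2)}{(m-1)!}.$$

*Proof.* For positive semi-definite $T$, let

$$K(T)=\big\langle\mathrm{Tr}((TH)^m),\ \mathrm{Tr}((QH)^m)\big\rangle .$$

Take $T=\mathrm{diag}(t_1,\dots,t_d)$. The coefficient $c_S(H)$ of $\prod_{a\in S}t_a$ in $\mathrm{Tr}((TH)^m)$ is the part of $\mathrm{Tr}(H^m)$ made of cycle monomials on $S$.

We have $\langle c_S,c_S\rangle=2m\cdot m!$. Indeed, for $m\geqslant3$ the polynomial $c_S$ consists of $(m-1)!/2$ monomials of norm one, each with coefficient $2m$. For $m=1,2$ it is $H_{aa}$ and $2H_{ab}^2$, with squared norms 2 and 8. By Lemma 4.4,

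$$\mathrm E\,\Big[\prod_{a\in S}t_a\Big]K(T)=2m\cdot m!\,\Pr\{S\subseteq\mathcal J\}.\tag{4.9}$$

*The coefficients of $K$ are non-negative.* Write $\mathrm{Tr}(H^m)=\sum_\kappa\theta_\kappa C_\kappa(H)$. By the adjoint property,

$$K(T)=\sum_{\kappa,\kappa'}\theta_\kappa\theta_{\kappa'}\big\langle C_\kappa(T^{1/2}QHQT^{1/2}),\ C_{\kappa'}(H)\big\rangle .$$

The second argument is invariant, so we may average the first over $H\mapsto O^THO$. Then (Z2) and (Z1) give

$$K(T)=\sum_\kappa\theta_\kappa^2\,\langle C_\kappa,C_\kappa\rangle\,C_\kappa(QTQ).\tag{4.10}$$

By Cauchy–Binet, every principal minor of $O^TQTQO$ has non-negative coefficients in $t_1,\dots,t_d$. By (Z3), so does $K(T)$.

*The derivative at the identity.* By (4.10), $K$ is an orthogonally invariant homogeneous polynomial of degree $m$ in the compression of $T$ to the range of $Q$. Its gradient at $T=I$ is therefore a multiple of $Q$, and Euler's identity shows that the multiple is $mK(I)/k$. Since all coefficients are non-negative,

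$$\sum_{S\ni i,\ |S|=m}\Big[\prod_{a\in S}t_a\Big]K(T)\leqslant\partial_{t_i}K(I)=\frac mk\,Q_{ii}\,K(I).\tag{4.11}$$

*The value at the identity.* Rotating $Q$ to a coordinate projector shows that $K(I)$ equals $\mathrm{Tr}(\partial^m)\,\mathrm{Tr}(H^m)$ for $k\times k$ matrices. Each of these traces pairs its $2m$ index slots cyclically.

Expand by matching each derivative to a factor of $H$, in one of two orientations. A matching transfers the cyclic pairing of $\mathrm{Tr}(H^m)$ to a pairing of the slots of $\mathrm{Tr}(\partial^m)$. It contributes $k^\ell$, where $\ell$ is the number of loops that this pairing forms with the cyclic one. Any given pairing arises at most $2m$ times, because placing one factor determines the rest. By Wick's formula, the sum of $k^\ell$ over all pairings is the $m$-th moment of $\chi^2_k$. Hence

$$K(I)\leqslant2m\cdot k(k+2)\cdots(k+2m-2).$$

Combine this with (4.9), (4.11) and $\mathrm EQ_{ii}=\lambda_if_i$. □

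Multiply Lemma 4.5 by $z^{m-1}$, where $0\leqslant z<1/2$, and sum over $m$. The left side becomes

$$\mathrm E\left[\mathbf 1\{i\in\mathcal J\}(1+z)^{|\mathcal J|-1}\right]=\lambda_i\sum_j(1+z)^{j-1}u_je^{(i)}_{j-1},$$

and the right side is a binomial series. Thus

$$\sum_j(1+z)^{j-1}u_jD_j\preccurlyeq(1-2z)^{-(k+2)/2}F_k(A).\tag{4.12}$$

For general $A$, take diagonal matrices $A_n\succcurlyeq A$ with distinct positive entries and $A_n\to A$. Then $F_k(A_n)\preccurlyeq F_k(A)$. Fatou's lemma in (4.2) or (4.7) gives $u_j(A)\leqslant\liminf u_j(A_n)$. So (4.12) holds for $A$.

For the variance, first delete the zero eigenvalues, which does not change the law of $|\mathcal J|$. The same limit applied to $\sum_j(j-k)^2u_je_j$ then gives the bound (4.8) with $d=\rho$.

Finally, put $k'=k+2$ and $z=(L-k')/(2L+k')$. By (4.12), $\sum_{j>L}u_jD_j\preccurlyeq e^{-\mathcal I}F_k(A)$, where

$$\mathcal I=L\log\frac{3L}{2L+k'}+\frac{k'}2\log\frac{3k'}{2L+k'}=\int_{k'}^L\log\frac{3l}{2l+k'}\,dl\geqslant\int_{k'}^L\frac{l-k'}{3l}\,dl\geqslant\frac{(L-k')^2}{6L}.$$

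This proves (3.3). □

### 4.3. Proof of Theorem 3.3

Equation (3.4) was proved in Section 4.1, so let $k\geqslant2$. By (2.2), the coefficients of a mixture of ridges in the basis $D_j$ are moments of a positive measure. We show that this fails for the $u_j$.

Take $\lambda_a=1/d+a/d^3$ and let $d\to\infty$. Then $p(t)\to e^t$ and $\sum_a\epsilon_a\to t-s$. The variables $B_1$ and $B_1^{(a)}$ converge in total variation, uniformly in $a$, to a Poisson variable $\mathrm{Poi}(t)$. The same holds for $B_0$ with $s$ in place of $t$. Put $\bar h(t)=\mathrm Eh_+(\mathrm{Poi}(t))$, so that $\bar h'(t)=\mathrm E\Delta h_+(\mathrm{Poi}(t))$. Then

$$\alpha_+\to2\bar h(t)-(t-s)\bar h'(t),\qquad\beta_+\to2\bar h(s)+(t-s)\bar h'(s).$$

We have $|\alpha_+|,|\beta_+|\leqslant k^2+2kt$, and $p(t)\geqslant(1+t/d_0)^{d_0}$ whenever $d\geqslant d_0$. So dominated convergence applies in (4.7). For each fixed $n\geqslant0$, after exchanging the names of $s$ and $t$ in the term containing $\beta_+$, it gives

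$$u_{k-1+n}\to\frac14\int_0^\infty t^n\chi(t)\,\omega(t)\,dt,\tag{4.13}$$

where $\chi(t)=t^{(k-3)/2}e^{-t/2}$ and

$$\omega(t)=\int_0^\infty\chi(s)\left\{2\,\mathrm{sgn}(t-s)\,\bar h(t)-|t-s|\,\bar h'(t)\right\}ds .$$

The function $\omega$ is continuous and grows at most linearly. We have $\bar h(0)=k(k-1)/2$, $\bar h'(0)=-(k-1)$ and $\int s\chi(s)\,ds=(k-1)\int\chi$. Therefore

$$\omega(0)=\left\{-k(k-1)+(k-1)^2\right\}\int\chi<0 .$$

The finite measure $\chi|\omega|\,dt$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating the indicator of a short interval at zero, we find a polynomial $q$ with $\int q^2\chi\omega<0$. Write $q(t)^2=\sum_nb_nt^n$. By (4.13), we can fix $d$ so large that $\sum_nb_nu_{k-1+n}<0$.

The $D_j$ form a basis of the diagonal matrices. Let $\mathcal L$ be the linear functional on these matrices that sends $D_{k-1+n}$ to $b_n$ and the other $D_j$ to zero. Then $\mathcal L(F_k(A))<0$, while by (2.2),

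$$\mathcal L\big((I+tA)^{-1}\big)=t^{k-2}q(t)^2/p(t)\geqslant0\qquad(t>0).$$

Write $\mathcal L(B)=\delta^TBv$ with $\delta=(1,\dots,1)^T$. Then $\delta^T(A+\gamma I)^{-1}v\geqslant0$ for $\gamma>0$, and by continuity for $\gamma=0$. Adding a small positive multiple of $\delta$ to $v$ makes all these inequalities strict and keeps $\delta^TF_k(A)v<0$. □

## 5. Remarks

### 5.1. On the entries of the precision matrix

It is suggested in [5] that the entries of $F_k(\hat\Sigma)$ can be read as conditional correlations. Theorem 3.1 says which ones. Let $A$ be positive definite, and let $\varrho_{ab\cdot J}$ be the partial correlation of features $a\ne b$ given the other features in $J$. Then

$$F_k(A)_{ab}=-\sum_{J\ni a,b}\Pr\{\mathcal J=J\}\sqrt{(A_J^{-1})_{aa}(A_J^{-1})_{bb}}\;\varrho_{ab\cdot J}.$$

All the weights are positive. So if the partial correlation has the same sign for every conditioning set, the ensemble reports that sign.

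This applies when $A^{-1}$ has non-positive off-diagonal entries, a property that every $A_J^{-1}$ inherits [10]. In that case $F_k(A)$ has non-positive off-diagonal entries too. However, the term $J=\{a,b\}$ makes $F_k(A)_{ab}$ strictly negative whenever $A_{ab}>0$, even if $(A^{-1})_{ab}=0$. In these models the ensemble preserves signs, but it does not preserve conditional independence.

The same conclusions hold in expectation for small samples. For Gaussian classes with shared covariance $\Sigma$ and $N\geqslant k+4$, the inverse Wishart mean gives $\mathrm EF_k(\hat\Sigma)=\frac N{N-k-3}F_k(\Sigma)$.

### 5.2. On finite ensembles

Let $A$ be positive definite and $\delta=\hat\mu_1-\hat\mu_0$. The weight vector $w$ of a member of either kind satisfies $w^TAw=\delta^Tw$. By Theorem 3.1, both kinds have mean $w_*=F_k(A)\delta$. The average $\bar w$ of $M$ independent members therefore satisfies

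$$\mathrm E\,(\bar w-w_*)^TA(\bar w-w_*)=\frac{\delta^Tw_*-w_*^TAw_*}M$$

for both ensembles. They have the same limit and the same mean squared deviation from it in this norm. The subspace version reads at most $Mk$ features of a query point on average, whereas the Gaussian version reads all $d$. On the other hand, drawing $\mathcal J$ requires access to the data, and drawing $R$ does not.

### 5.3. On sketching

Let $A=X^TX$ for a data matrix $X$ with columns indexed by the features, and let $k$ be admissible. Multiply (3.1) by $X$ on the left and by $X^T$ on the right. The terms with $\det A_J=0$ disappear, since they are positive semi-definite with zero trace. Writing $\mathrm{proj}$ for the orthogonal projector onto a column space, we obtain

$$\mathrm E\,\mathrm{proj}(XR^T)=\mathrm E\,\mathrm{proj}(XP_{\mathcal J}^T).$$

So a Gaussian sketch has exactly the expected projection of volume sampling with a random size. This is an exact form of the correspondence in [1, 2]. It needs neither general position nor a condition on the stable rank.

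The proof of Lemma 4.4 also shows that $u_j$ is the derivative of $\mathrm E\log\det(RAR^T)$ with respect to $e_j$, at distinct positive eigenvalues. All these derivatives are therefore positive. This parallels the monotonicity of entropy and subentropy in the elementary symmetric polynomials [8].

## 6. Examples

We report no numerical experiments. The following cases can be checked by hand.

### 6.1. A flat spectrum

Let $A$ be an orthogonal projector of rank 3 with $d>3$, and let $k=1$. Equation (4.2) and the normalization give

$$(u_0,u_1,u_2,u_3,u_4)=(34,15,6,8,48)/105 .$$

The eigenvalue of $F_1(A)$ is $u_1+2u_2+u_3=1/3$ on the range of $A$, and $u_1+3u_2+3u_3+u_4=1$ on its null space. These are the values $1/\rho$ and $1/(\rho-2)$ computed in [5]. At the extreme choice $k=\rho-2$, as here, the last term of (3.2) is substantial.

### 6.2. Subsets of size $k$ do not suffice

Let $A$ be positive definite and tridiagonal, with non-zero entries next to the diagonal. Omitting any feature makes the $(1,d)$ entry of $P_J^TA_J^{-1}P_J$ zero. Hence $F_k(A)_{1d}=u_d\,\mathrm{adj}(A)_{1d}\neq0$. Every combination of feature-subset discriminants that equals $F_k(A)$ must therefore give non-zero weight to the full feature set.

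### 6.3. The theorem fails for sign projections

Let $A=I+aa^T$ with $a=(1,1,2)^T$. The $(1,2)$ entry of $P_J^TA_J^{-1}P_J$ is non-positive for every $J$, and $F_1(A)_{12}<0$. For a single row of independent uniform $\pm1$ entries, the corresponding entry of the ensemble precision matrix is

$$\frac14\left(\frac1{19}+\frac13-\frac27\right)>0 .$$

This ensemble is not a non-negative combination of feature-subset discriminants, and it reverses the sign of a conditional correlation. Sign projections and Gaussian projections gave similar error rates in [5], but they differ in this respect.

## 7. Discussion and Future Work

We have shown that averaging Fisher discriminants over Gaussian projections is exactly a weighted average over feature subsets, most of them of size close to $k$. Ridge regularization belongs to the same family. The two methods use the same law for a subset of given size and differ only in the weights they give to the sizes. For $k\geqslant2$, mixing ridges cannot remove that difference in general.

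The subset law depends on the data, so our results do not give the guarantees for *uniform* random subspaces that were asked for in [5]. They reduce the comparison of the two ensembles to a comparison of uniform sampling with volume sampling of random size. It would be interesting to know for which correlation matrices these are close. Section 6.3 raises a second question: is the Gaussian the only distribution of i.i.d. projection entries whose ensemble is always a non-negative combination of feature-subset discriminants?
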